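# Which conditions on the asymptotic constants make the split feasibility problem solvable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. solved the split feasibility problem for uniformly Lipschitzian, demi-closed, total quasi-asymptotically nonexpansive mappings in Hilbert spaces under the condition $\sum(\nu_n+\mu_n)<\infty$. For this class of mappings we determine all conditions on $\{\nu_n+\mu_n\}$ under which consistent problems can be solved by a deterministic algorithm using point evaluations. The criterion combines integer representations of the exponents with measures on the unit circle. When it holds, one algorithm converges strongly to the minimum-norm solution, without semi-compactness or a growth condition. When it fails, no such algorithm converges even weakly on all admissible problems in $\ell^2$. For example, summability over the primes suffices, whereas summability over the Fibonacci numbers does not.

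**Keywords:** split feasibility problem; total quasi-asymptotically nonexpansive mapping; strong convergence; spectral measure

## 1 Introduction

In what follows, $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator, and $F(G)$ is the set of fixed points of a mapping $G$.

The split feasibility problem goes back to Censor and Elfving [1]. Its fixed point form, studied by Censor and Segal [2] and Moudafi [3], concerns mappings $S:H_1\to H_1$ and $T:H_2\to H_2$ and asks for a point of
$$\Gamma=\{x\in F(S): Ax\in F(T)\}. \tag{1.1}$$

Wang et al. [4] considered uniformly Lipschitzian, demi-closed, $(\{\nu_n\},\{\mu_n\},\zeta)$-total quasi-asymptotically nonexpansive mappings. Assuming quadratic growth of $\zeta$ and
$$\sum_{n=1}^\infty(\nu_n+\mu_n)<\infty, \tag{1.2}$$
they obtained weak convergence, and strong convergence for semi-compact $S$. A strongly convergent scheme was later given in [5]. Conditions like (1.2) have been standard since Schu [6]. Hybrid methods such as that of Kim and Xu [7] avoid summability, but use the asymptotic constants as input.

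We ask what must be known about these constants for (1.1) to be solvable by any method at all. A condition on $\{\nu_n+\mu_n\}$ is simply a set $\Theta$ of null sequences. Theorem 3.1 decides, for every such set, whether a convergent deterministic algorithm exists for the mappings of [4].

The answer involves a number $\kappa_N(\theta)$. Roughly, it measures how far a point can be moved while behaving like a fixed point in the inequalities for the first $N$ powers. An algorithm exists exactly when the sequences $\{\kappa_N(\theta)\}$, $\theta\in\Theta$, have a common rate of decay. This depends on the arithmetic of the exponents at which $\theta_n$ is small, as well as on the size of $\theta_n$.

## 2 Preliminaries

A self-mapping $G$ of a Hilbert space is *uniformly $L$-Lipschitzian* if all its powers are $L$-Lipschitz. We always take $L\ge1$. It is *demi-closed* if $x_n\rightharpoonup x$ and $x_n-Gx_n\to0$ imply $Gx=x$. Let $c_0^+$ be the set of nonnegative null sequences.

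**Definition 2.1** Let $\{\nu_n\},\{\mu_n\}\in c_0^+$, and let $\zeta:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\zeta(0)=0$. The mapping $G$ is *$(\{\nu_n\},\{\mu_n\},\zeta)$-total quasi-asymptotically nonexpansive* if $F(G)\neq\emptyset$ and, for all $x$, all $p\in F(G)$ and all $n\ge1$,
$$\|G^nx-p\|^2\le\|x-p\|^2+\nu_n\zeta(\|x-p\|)+\mu_n. \tag{2.1}$$

If such a $G$ is continuous, then $F(G)$ is closed and convex. Indeed, for $p,p'\in F(G)$, $0\le\lambda\le1$ and $x=\lambda p+(1-\lambda)p'$, we have
$$\|G^nx-x\|^2=\lambda\|G^nx-p\|^2+(1-\lambda)\|G^nx-p'\|^2-\lambda(1-\lambda)\|p-p'\|^2\to0,$$
and hence $Gx=x$.

**Definition 2.2** At its $n$th step, an *algorithm* obtains the exact value of $S$ or $T$ at one point and then outputs $x_n\in H_1$. Its choices are arbitrary functions of $A$ and of the values obtained so far. No continuity or computability is required.

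A method with finitely many evaluations per iteration fits this definition if outputs are repeated. This covers the usual Mann, Halpern, viscosity, inertial and hybrid schemes.

**Definition 2.3** A *length* is an even subadditive function $\ell:\mathbb Z\to[0,\infty)$ with $\ell(0)=0$. For $\eta\in[0,\infty)^N$, the largest length satisfying $\ell(n)\le\eta_n$ for $1\le n\le N$ is
$$\ell_\eta(m)=\inf\Big\{\sum_{n=1}^N|a_n|\eta_n:\ a_n\in\mathbb Z,\ \sum_{n=1}^Na_nn=m\Big\}.$$
For a finite positive measure $\sigma$ on the unit circle, put $\psi_\sigma(m)=\int|1-z^m|^2\,d\sigma(z)$. Let $\mathcal M$ consist of these measures with mass at most one. Define
$$\kappa(\eta)=\sup\{\psi_\sigma(1):\sigma\in\mathcal M,\ \psi_\sigma\le\ell_\eta\text{ on }\mathbb Z\},\qquad \kappa_N(\theta)=\kappa(\theta_1,\dots,\theta_N).$$

**Remark 2.4** The function $\kappa$ is nondecreasing in each coordinate, and $\kappa(t\eta)\le t\kappa(\eta)$ for $t\ge1$. It is therefore lower semicontinuous, because $\eta^i\to\eta$ and $t>1$ imply $t\eta^i\ge\eta$ eventually. Also, $\kappa_N(\theta)$ is nonincreasing in $N$. Since $1=(n+1)-n$,
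$$\kappa_N(\theta)\le\theta_n+\theta_{n+1}\qquad(n<N). \tag{2.2}$$

The first lemma shows that $\kappa$ controls displacement.

**Lemma 2.5** *Let $G$ be uniformly $L$-Lipschitzian on $H$. Let $p\in H$, and suppose that $g(m)=\|G^mp-p\|^2$ is bounded by $D^2$, where $D\ge1$. If $\eta\in[0,\infty)^N$ and*
$$g(m+n)\le g(m)+\eta_n\qquad(m\ge0,\ 1\le n\le N),$$
*then $\min\{1,\|Gp-p\|\}^4\le1280L^6D^2\kappa(\eta)$.*

*Proof* We may assume $d=\min\{1,\|Gp-p\|\}>0$. Put
$$c=(d/4L)^2,\qquad w_m=G^mp-p,\qquad J=\{m\ge0:g(m)\le c\}.$$
Note that $0\in J$. For $M\in J$ we have $\|w_{M+1}-w_M\|\ge d-(1+L)\sqrt c\ge d/2$. The uniform Lipschitz condition then gives $\|w_{i+1}-w_i\|^2\ge4c$ for all $0\le i\le M$.

Let $V$ be the shift on $\ell^2(\mathbb Z,H)$, and let
$$v=(M+2)^{-1/2}(\dots,0,w_0,\dots,w_{M+1},0,\dots).$$
The spectral measure $\sigma_M$ of $v$ has mass at most $D^2$, and $\psi_{\sigma_M}(a)=\|V^av-v\|^2$. Since $\|w_{i+a}-w_i\|^2\le L^2g(a)$, we obtain
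$$\psi_{\sigma_M}(1)\ge2c,\qquad \psi_{\sigma_M}(a)\le L^2g(a)+\frac{2D^2a}{M+2}\quad(a\ge0). \tag{2.3}$$
If $J$ is finite, take $M=\max J$ and $\sigma=\sigma_M$. Otherwise let $\sigma$ be a weak* cluster point of $\sigma_M$ as $M\to\infty$ in $J$.

Let $a=\sum a_nn$ with integers $a_n\ge0$, and put $t=\sum a_n\eta_n$. Then $g(ja)\le jt$ for every $j\ge1$. We claim that
$$\psi_\sigma(a)\le(L^2+4D^2/c)\,t.$$
For infinite $J$ this follows from (2.3), and for $t>c$ it follows from $\psi_\sigma\le4D^2$. Suppose that $J$ is finite and $t\le c$. If $t=0$, all multiples of $a$ lie in $J$, so $a=0$. If $t>0$, then $\lfloor c/t\rfloor a\le M$, so $a/(M+2)\le2t/c$, and (2.3) proves the claim.

Now split an arbitrary integer representation into its positive and negative parts, and use $\psi_\sigma(a-a')\le2\psi_\sigma(a)+2\psi_\sigma(a')$. This gives $\psi_\sigma\le K\ell_\eta$ with $K=10L^2D^2/c$. As $\sigma/K\in\mathcal M$, we conclude that $\kappa(\eta)\ge2c/K$, which is the assertion. ∎

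The second lemma works in the opposite direction. Regard $Y=L^2([0,1];\mathbb C)$ as a real Hilbert space, and let $e\in Y$ be the constant function $1$. Sets of mappings carry the topology of pointwise norm convergence. It is metrizable on equi-Lipschitz families over a separable space.

**Lemma 2.6** *For each integer $b\ge1$ there are a compact set $\mathcal K_b$ of self-mappings of $Y$ and a countable subset $\mathcal K_b^0$ with the following properties.*

(a) *Every $R\in\mathcal K_b$ is positively homogeneous and uniformly $3$-Lipschitzian, with $\|Ry\|=\|y\|$ and $\|Ry-y\|\ge(8b)^{-1/2}\|y\|$.*

(b) *If $\kappa_N(\theta)>1/b$, then some $R\in\mathcal K_b^0$ satisfies*
$$|\langle R^ny-y,e\rangle|\le808\,b\,\theta_n\|y\|\qquad(y\in Y,\ 1\le n\le N). \tag{2.4}$$

*Proof* We construct one mapping for each finite nonnegative rational vector $\eta$ with $\kappa(\eta)>1/b$. By Remark 2.4, the hypothesis of (b) provides such a vector below $(\theta_1,\dots,\theta_N)$.

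(1) *A unitary operator.* Choose $\sigma\in\mathcal M$ with $\psi_\sigma\le\ell_\eta$ and $\psi_\sigma(1)>1/b$. The arc $\{|1-z|^2\ge1/(2b)\}$ has measure at least $1/(8b)$. The normalized restriction of $\sigma$ to this arc is the distribution of $\exp(if)$ for some nondecreasing $f:[0,1]\to[0,2\pi]$. Let $U$ be multiplication by $\exp(if)$. With $d_m=U^{-m}e-e$ and $\ell=808b\,\ell_\eta$, we have
$$\|Uy-y\|\ge(2b)^{-1/2}\|y\|,\qquad \ell(m)\ge101\|d_m\|^2.$$

(2) *A change of variables.* Write $y=te+w$ with $w\perp e$, and define
$$\gamma_m(y)=\langle y,d_m\rangle-\ell(m)\|y\|,\qquad \gamma=\sup_{m\in\mathbb Z}\gamma_m\ge\gamma_0=0.$$
Since $\langle e,d_m\rangle=-\|d_m\|^2/2$,
$$\gamma_m(y)\le\|w\|\|d_m\|-100\|y\|\|d_m\|^2.$$
If $\gamma_m(y)>0$, then $\ell(m)<\|d_m\|<\|w\|/(100\|y\|)$. Moreover, $\gamma_m$ is $(\|d_m\|+\ell(m))$-Lipschitz. Writing $\operatorname{lip}$ for the pointwise Lipschitz constant, we deduce for $y\ne0$ that
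$$\gamma(y)\le\frac{\|w\|^2}{400\|y\|},\qquad \operatorname{lip}\gamma(y)\le\frac{\|w\|}{50\|y\|}.$$
Thus $\omega=2t\gamma+\gamma^2$ satisfies $|\omega|\le\|w\|^2/100$ and $\operatorname{lip}\omega\le\|w\|/10$. For $w\ne0$, put
$$\lambda=(1-\omega/\|w\|^2)^{1/2},\qquad \Psi y=(t+\gamma)e+\lambda w,$$
and put $\Psi y=y$ on $\mathbb Re$. Then $\Psi$ is continuous, positively homogeneous and norm preserving.

Off $\mathbb Re$ we have $|\lambda-1|\le0.01$ and $\operatorname{lip}\lambda\le0.12/\|w\|$, so $\operatorname{lip}(\Psi-I)\le0.15$. Every segment is a limit of segments avoiding $\mathbb Re$. Hence $\Psi-I$ is $\frac12$-Lipschitz on $Y$, and $\Psi$ is a $\frac32$-Lipschitz bijection with $2$-Lipschitz inverse.

The mapping $R=\Psi U\Psi^{-1}$ therefore satisfies (a). Furthermore,
$$\langle\Psi y,e\rangle=\sup_{m\in\mathbb Z}\{\langle U^my,e\rangle-\ell(m)\|y\|\}.$$
By subadditivity of $\ell$, this expression changes by at most $\ell(n)\|y\|$ when $y$ is replaced by $U^ny$. This gives (2.4).

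(3) *Compactness.* Let $\mathcal K_b^0$ consist of the mappings just constructed, and let $\mathcal K_b$ be its closure. For fixed $y$, the vector $Ry$ is a linear combination of $Uy$, $Ue$ and $e$, with coefficients bounded independently of $R$. By Helly's selection theorem for the functions $f$ and dominated convergence, these vectors lie in a compact set. The Arzelà–Ascoli theorem shows that $\mathcal K_b$ is compact. Property (a) passes to pointwise limits. ∎

The last lemma says that exact evaluations can be made to reveal only approximate information.

**Lemma 2.7** *Let $X$ be a separable Hilbert space, and let $\mathcal F$ be the set of uniformly $8$-Lipschitzian mappings $G:X\to X$ with $\sup_x\|Gx\|\le2$. Consider an algorithm that evaluates one unknown self-mapping of $X\oplus\mathbb R$. There is a countable rooted tree, with open sets $O_\tau\subset\mathcal F$ at its nodes and points $x_\tau\in X\oplus\mathbb R$ at its non-root nodes, such that:*

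(a) *The root carries $\mathcal F$, and each $O_\tau$ is the union of the sets at the children of $\tau$.*

(b) *If $\tau_1,\tau_2,\dots$ is an infinite branch and $G\in\bigcap_n\overline{O_{\tau_n}}$, then $x_{\tau_1},x_{\tau_2},\dots$ are the outputs of the algorithm on some uniformly $15$-Lipschitzian mapping $S$. This mapping is demi-closed if $G$ is. For some $t^*$ we have $F(S)=F(G)\times\{t^*\}$ and*
$$\|S^n(x,t)-(p,t^*)\|^2\le\|G^nx-p\|^2+|t-t^*|^2\qquad(p\in F(G),\ n\ge1). \tag{2.5}$$

*Proof* We may assume that the algorithm is defined on all finite lists of answers. We may also assume that it never repeats a query, since it can use the stored answer and make a dummy query instead. The nodes will be the finite sequences $(a_1,\dots,a_n)$ from a fixed countable dense subset of $X$.

(1) *The tree.* Along each branch we construct queries $q_n=(v_n,t_n)$, answers $(a_n,t_n')$, functions $h_n:X\oplus\mathbb R\to\mathbb R$, and nested nondegenerate closed intervals $I_n$ with midpoints $c_n$. We maintain
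$$\operatorname{Lip}h_n<\tfrac14,\qquad h_n=c_n\text{ on }X\times I_n,\qquad h_n(q_j)=t_j'\ \text{ and }\ t_j\notin I_n\quad(j\le n).$$
Start with $h_0=0$ and $I_0=[-1,1]$. Let $q_n$ be the query made after the first $n-1$ answers.

First add to $h_{n-1}$ a small multiple of a Lipschitz function of $t$ that is supported in $I_{n-1}$ and equals $1$ near $c_{n-1}$. We can arrange that the result equals a constant $c_n\ne t_n$ on a strip around $X\times\{c_n\}$, with $c_n$ interior to $I_{n-1}$.

Next add a small multiple of a Lipschitz bump at $q_n$ whose support avoids the earlier queries and a narrower such strip. We can arrange that the resulting function $h_n$ satisfies
$$t_n':=h_n(q_n)\notin\{c_n,t_1,\dots,t_n,t_1',\dots,t_{n-1}'\}.$$
Take both changes so small that $\operatorname{Lip}h_n<1/4$ and $\sup|h_n-h_{n-1}|\le2^{-n}$.

Choose a Lipschitz function $\chi_n:\mathbb R\to[0,1]$ that equals $1$ at $t_n'$ and vanishes near the displayed finite set. Choose $I_n$ of length at most $2^{-n}$, so small that the required properties hold and $\chi_n$ vanishes near $I_n$. Finally choose $\delta_n>0$ with
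$$\delta_n\operatorname{Lip}\chi_n\le\frac{2^{-n}}{200},\qquad \delta_n\chi_n(t)\le\frac{2^{-n}}{200}\min\{1,\operatorname{dist}(t,I_n)^2\}.$$
All these choices depend only on $a_1,\dots,a_{n-1}$.

For $G\in\mathcal F$, define recursively
$$\xi_n(G)=a_n-G\Big(v_n-\sum_{j<n}\chi_j(t_n)\xi_j(G)\Big)-\sum_{j<n}\chi_j(t_n')\xi_j(G).$$
Each $\xi_n$ is continuous on $\mathcal F$. For $\tau=(a_1,\dots,a_n)$, let $x_\tau$ be the $n$th output and put
$$O_\tau=\{G:\|\xi_j(G)\|<\delta_j\text{ for all }j\le n\}.$$
Since $a_n$ ranges over a dense set, (a) holds.

(2) *The mapping $S$.* Given a branch and $G$ as in (b), put $h=\lim h_n$, $t^*=\lim c_n$ and $\phi=\sum_n\chi_n\xi_n(G)$. Then $h(x,t^*)=t^*$ for all $x$, and
$$\operatorname{Lip}h\le\tfrac14,\qquad\operatorname{Lip}\phi\le\tfrac1{200},\qquad\|\phi(t)\|\le\tfrac1{200}\min\{1,|t-t^*|^2\}.$$
Define
$$S(x,t)=\big(G(x-\phi(t))+\phi(h(x,t)),\ h(x,t)\big).$$
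The definition of $\xi_n$ gives $S(q_n)=(a_n,t_n')$, so the outputs are as claimed. The iterates $(x^{(n)},t^{(n)})=S^n(x,t)$ satisfy
$$x^{(n)}=G^n(x-\phi(t))+\phi(t^{(n)}),\qquad |t^{(n)}-t^*|\le4^{-n}|t-t^*|.$$
This identifies $F(S)$.

For two starting points at distance $d$, the differences of the iterates satisfy
$$\|\Delta x^{(n)}\|\le9d+|\Delta t^{(n)}|,\qquad|\Delta t^{(n+1)}|\le\tfrac14\big(9d+2|\Delta t^{(n)}|\big).$$
Thus $|\Delta t^{(n)}|\le5d$ and $\|\Delta x^{(n)}\|\le14d$, so $S$ is uniformly $15$-Lipschitzian.

We also have $\|x^{(n)}-G^nx\|\le\frac9{200}\min\{1,|t-t^*|^2\}$ and $\|G^nx-p\|\le4$. Hence
$$\|x^{(n)}-p\|^2\le\|G^nx-p\|^2+\tfrac12|t-t^*|^2,$$
which gives (2.5). Along an approximate fixed point sequence of $S$, the last coordinates tend to $t^*$. The first coordinates then form an approximate fixed point sequence of $G$, so demi-closedness is inherited. ∎

## 3 Split feasibility problem

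Let $\Theta$ be any nonempty subset of $c_0^+$. We call (1.1) a *$\Theta$-problem* under the following conditions:

1. $\Gamma\ne\emptyset$;
2. $S$ and $T$ are uniformly Lipschitzian, demi-closed and $(\{\nu_n\},\{\mu_n\},\zeta)$-total quasi-asymptotically nonexpansive;
3. the sequence $\theta=\{\nu_n+\mu_n\}$ belongs to $\Theta$.

An algorithm may be designed for $\Theta$, but is not given $\theta$, $\zeta$ or the Lipschitz constant. We call $\Theta$ *sufficient* if, for all $H_1,H_2$, some algorithm converges weakly to a solution of every $\Theta$-problem.

**Theorem 3.1** *The set $\Theta$ is sufficient if and only if the following condition holds:*

(K) *There is a positive null sequence $\{r_N\}$ such that $\kappa_N(\theta)=O(r_N)$ for every $\theta\in\Theta$. The implied constant may depend on $\theta$.*

*More precisely:*

(I) *If (K) holds, an algorithm depending only on $\{r_N\}$ converges strongly to the minimum-norm solution of every $\Theta$-problem.*

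(II) *There is a fixed closed convex set $Q\subset\ell^2$ with the following property. If some algorithm converges weakly to a solution of every $\Theta$-problem with $H_1=H_2=\ell^2$, $A=I$, $T=P_Q$, $L=15$, $\mu_n=0$ and $\zeta(t)=t^2$, then (K) holds.*

### The proof of conclusion (I)

(1) We describe the algorithm. Fix $N$ and put $\varepsilon_N=\sqrt{r_N}$. For a mapping $G$, a nonempty finite set $Z$ and a point $p$, define $\eta^G(Z,p)\in[0,\infty)^N$ by
$$\eta_n^G(Z,p)=\max_{q\in Z}\big(\|G^nq-p\|^2-\|q-p\|^2\big)^+.$$
*Run $N$* starts at $p_1=0$ and generates
$$\begin{cases}
Z_i=\{S^mp_j:0\le m\le i,\ j\le i\},\quad Z_i'=\{T^mAp_j:0\le m\le i,\ j\le i\},\\[2pt]
C_i=\{p:\kappa(\eta^S(Z_i,p))\le\varepsilon_N,\ \kappa(\eta^T(Z_i',Ap))\le\varepsilon_N\},\\[2pt]
p_{i+1}=\text{a point of least norm in }C_i.
\end{cases} \tag{3.1}$$
The run is abandoned if some $C_i$ is empty. It stops and returns $u_N=p_i$ as soon as
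$$\|Sp_i-p_i\|+\|TAp_i-Ap_i\|<\varepsilon_N^{1/8}. \tag{3.2}$$

Each $\eta_n^G(Z,\cdot)$ is a maximum of finitely many continuous affine functions. By Remark 2.4, the sets $C_i$ are weakly closed and decreasing. In particular, $p_{i+1}$ exists whenever $C_i\neq\emptyset$.

The algorithm interleaves the runs $N=1,2,\dots$. Its current output is $u_N$ for the largest $N$ whose run has returned, or $0$ if there is none.

(2) We show that late runs never exclude the minimum-norm point $p^*$ of the closed convex set $\Gamma$. Put $B=1+2L(1+\|A\|)\|p^*\|$. Suppose that $\|p_j\|\le\|p^*\|$ for $j\le i$. Then the $S$-orbits of these points stay within $B$ of $p^*$, and the $T$-orbits of their images stay within $B$ of $Ap^*$.

By (2.1), both $\eta^S(Z_i,p^*)$ and $\eta^T(Z_i',Ap^*)$ are at most $(1+\zeta(B))(\theta_1,\dots,\theta_N)$. By (K), for all large $N$,
$$(1+\zeta(B))\kappa_N(\theta)\le\varepsilon_N.$$
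For these $N$, induction gives $p^*\in C_i$ and $\|p_{i+1}\|\le\|p^*\|$ throughout the run.

(3) We show that every sufficiently late run returns. Suppose that a run as in step (2) does not stop. A subsequence of $\{p_i\}$ converges weakly to some $\bar p\in\bigcap_iC_i$. Since $\|p_i\|\le\|\bar p\|$ for all $i$, it converges strongly.

The bounded increasing vectors $\eta^S(Z_i,\bar p)$ have a limit $\eta$, and $\kappa(\eta)\le\varepsilon_N$ by lower semicontinuity. For all $j$, all $m\ge0$ and all $n\le N$,
$$\|S^{m+n}p_j-\bar p\|^2\le\|S^mp_j-\bar p\|^2+\eta_n.$$
Passing to the limit along the subsequence, we see that Lemma 2.5 applies to $S$ and $\bar p$ with $D=2B$. It applies in the same way to $T$ and $A\bar p$. For large $N$ this gives
$$\|S\bar p-\bar p\|+\|TA\bar p-A\bar p\|\le2(5120L^6B^2\varepsilon_N)^{1/4}<\varepsilon_N^{1/8}.$$
By continuity, some $p_i$ satisfies (3.2), a contradiction.

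(4) We prove convergence. For large $N$ we have $\|u_N\|\le\|p^*\|$. By (3.2) and demi-closedness, every weak cluster point of $\{u_N\}$ lies in $\Gamma$, and so equals $p^*$. The norm bound then gives $u_N\to p^*$. By step (3), the outputs also converge strongly to $p^*$. ∎

### The proof of conclusion (II)

(1) We construct a family of problems. Let
$$X=\mathbb R\oplus\Big(\bigoplus_{k\ge1}Y\Big)\oplus\ell^2,$$
with points $x=(s,\{y_k\},\{z_m\})$. Identify $X\oplus\mathbb R$ with $\ell^2$, and put
$$Q=\{(x,t):4^k\langle y_k,e\rangle+\tfrac12|s-(-1)^k|\le1\text{ for all }k\ge1\}.$$
The projection $T=P_Q$ is nonexpansive and demi-closed. It is known in advance, so only evaluations of $S$ matter. Fix the tree that Lemma 2.7 associates with the given algorithm.

For $R\in\mathcal K_b$ and $\rho\ge0$, let $\Pi_\rho$ be the projection of $Y$ onto $\{\|y\|\le\rho\}$, and put
$$W_\rho y=\rho e-R\,\Pi_\rho(\rho e-y).$$
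Then $W_\rho^ny=\rho e-R^n\Pi_\rho(\rho e-y)$, and $W_{\lambda\rho}(\lambda y)=\lambda W_\rho y$ for $\lambda\ge0$. Moreover,
$$\|W_\rho^ny\|\le2\rho,\qquad\|W_\rho^ny-W_{\rho'}^ny'\|\le3\|y-y'\|+7|\rho-\rho'|. \tag{3.3}$$
We use two kinds of blocks.

The *rotating block* $(k,R)$ acts on $y_k$ by $W_{4^{-k}}$. It does not increase the distance to its fixed point $4^{-k}e$. By Lemma 2.6(a), every approximate fixed point sequence converges strongly to this point.

The *damped block* $(k,R,m)$ acts on $(y_k,z_m)$ by
$$(y_k,z_m)\mapsto(\lambda W_\rho y_k,\ 2^{-k}-\lambda\alpha),$$
where
$$\lambda=1-1/m,\qquad\alpha=P_{[0,2^{-k}]}(2^{-k}-z_m),\qquad\rho=2^{-k}\alpha.$$
By homogeneity, its $n$th power is $(\lambda^nW_\rho^ny_k,\ 2^{-k}-\lambda^n\alpha)$. These powers are $8$-Lipschitz and converge uniformly to the fixed point $(0,2^{-k})$. Hence approximate fixed point sequences again converge strongly to the fixed point.

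Call a damped block *$\theta$-admissible* if, for every $n$, its $n$th power multiplies squared distances to its fixed point by at most $1+\theta_n$. This holds whenever
$$4^k\ge1616\,b\quad\text{and}\quad R\text{ satisfies (2.4) for some }N\ge m. \tag{3.4}$$
Indeed, the initial squared distance is at least $\|y_k\|^2+\alpha^2$. Put $v=\Pi_\rho(\rho e-y_k)$. For $n\le N$,
$$\|W_\rho^ny_k\|^2=\|\rho e-v\|^2-2\rho\langle R^nv-v,e\rangle\le\|y_k\|^2+\theta_n\alpha^2.$$
For $n>N$, the final squared distance is at most $2\lambda^{2m}\alpha^2\le\alpha^2$, by (3.3).

Given finitely or infinitely many blocks on disjoint coordinates, define $G:X\to X$ as follows. It acts by the blocks on their coordinates, sends $s$ to $P_{[-1,1]}s$, and sends all other coordinates to zero. By (3.3), $G\in\mathcal F$. Arguing block by block, we see that $G$ is demi-closed. If all its damped blocks are $\theta$-admissible, then
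$$\|G^nx-p\|^2\le(1+\theta_n)\|x-p\|^2\qquad(p\in F(G)).$$

Suppose also that $\theta\in\Theta$ and that there is at most one rotating block. Then every $S$ obtained from $G$ by Lemma 2.7(b) defines a $\Theta$-problem of the kind specified in (II). If there is no rotating block, solutions exist for each $s\in[-1,1]$. If there is a rotating block $(k,R)$, the definition of $Q$ gives a unique solution, and it has $s=(-1)^k$.

(2) We find a damping index that works for all $R\in\mathcal K_b$. A *position* is a pair $\pi=(\tau,G)$ such that:

- $G\in O_\tau$;
- $G$ has no rotating block and finitely many damped blocks, all built from $\bigcup_b\mathcal K_b^0$;
- these blocks are $\theta$-admissible for some common $\theta\in\Theta$.

There are countably many positions. One of them consists of the root and the mapping without blocks.

Fix a position $\pi=(\tau,G)$ and $b\ge1$. Choose an unused index $k$ with $4^k\ge1616b$ whose parity is that of the number of blocks of $G$. For $R\in\mathcal K_b$, let $G_R$ be obtained by adding the rotating block $(k,R)$. Since $\sup_x\|G_Rx-Gx\|\le2\cdot4^{-k}$, we can take $k$ so large that every $G_R$ lies in $O_\tau$.

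Call a proper descendant $\tau'$ of $\tau$ *good* if the $s$-coordinate of $x_{\tau'}$ satisfies $(-1)^ks>1/2$. Let $O$ be the union of the sets $O_{\tau'}$ over the good nodes. By Lemma 2.7(a), each $G_R$ lies in all the sets along some infinite branch through $\tau$. By step (1) and the assumed weak convergence, the $s$-coordinates along this branch tend to $(-1)^k$. Thus $G_R\in O$ for every $R\in\mathcal K_b$.

For unused $m$, let $G_{R,m}$ be obtained from $G$ by adding the damped block $(k,R,m)$ instead. By (3.3),
$$\|G_{R,m}x-G_Rx\|\le8|z_m|+3/m\to0\qquad(m\to\infty),$$
uniformly in $R$. Consequently there is an unused $m=m(\pi,b)$ such that
$$G_{R,m}\in O\qquad\text{for all }R\in\mathcal K_b. \tag{3.5}$$
Otherwise compactness would give $m_i\to\infty$ and $R_i\to R$ with $G_{R_i,m_i}\notin O$. This is impossible, since $G_{R_i,m_i}\to G_R$ and $O$ is an open set containing $G_R$.

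(3) We obtain the common rate. Enumerate the positions as $\pi_1,\pi_2,\dots$, and choose strictly increasing integers
$$N_b\ge\max_{i\le b}m(\pi_i,b).$$
We claim that each $\theta\in\Theta$ satisfies $\kappa_{N_b}(\theta)\le1/b$ for all large $b$. Since $\kappa_N(\theta)$ is nonincreasing, (K) will follow with $r_N=1/b$ for $N_b\le N<N_{b+1}$.

Suppose that the claim fails for some $\theta\in\Theta$. Starting from the root with no blocks, we construct positions whose blocks are all $\theta$-admissible. At the position $\pi_i$, choose $b\ge i$ with $\kappa_{N_b}(\theta)>1/b$. Lemma 2.6(b) gives $R\in\mathcal K_b^0$ satisfying (2.4) with $N=N_b$. Take $k$ and $m=m(\pi_i,b)\le N_b$ from step (2). The block $(k,R,m)$ is $\theta$-admissible by (3.4). By (3.5), there is a good node $\tau'$ such that $(\tau',G_{R,m})$ is a position. We continue from there.

The successive nodes determine an infinite branch. The successive mappings converge uniformly to a mapping $G_\infty$ made of infinitely many $\theta$-admissible damped blocks. Since the open sets decrease along the branch, $G_\infty$ lies in all their closures.

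By Lemma 2.7(b) and step (1), the points along this branch are the outputs of the algorithm on a $\Theta$-problem of the kind specified in (II). But the parities of $k$ alternate, so the $s$-coordinates of these outputs are infinitely often above $1/2$ and infinitely often below $-1/2$. This contradicts weak convergence, and Theorem 3.1 is proved. ∎

We first apply the criterion to conditions that ignore the order of the exponents. For $\theta\in c_0^+$, let $\theta_N^*$ be its $N$th largest term, counted with multiplicity.

**Theorem 3.2** *Suppose that $\theta^*\in\Theta$ whenever $\theta\in\Theta$. Then $\Theta$ is sufficient if and only if there is a positive null sequence $\{r_N\}$ with $\theta_N^*=O(r_N)$ for every $\theta\in\Theta$.*

*In particular, one algorithm converges strongly for all problems satisfying conditions 1 and 2 with $\sum(\nu_n+\mu_n)^\beta<\infty$ for some unknown $\beta>0$. The set $c_0^+$ is not sufficient.*

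*Proof* At most $N-1$ terms exceed $\theta_N^*$. Hence one of the pairs $(\theta_{2j-1},\theta_{2j})$, $j\le N$, has both entries at most $\theta_N^*$, and (2.2) gives $\kappa_{2N}(\theta)\le2\theta_N^*$.

Conversely, the length associated with $(\theta_1^*,\dots,\theta_N^*)$ is at least $\theta_N^*$ at every nonzero integer. Taking for $\sigma$ a multiple of Haar measure gives $\kappa_N(\theta^*)\ge\min\{2,\theta_N^*\}$. Theorem 3.1 now yields the equivalence.

Power summability implies $\theta_N^*=O(1/\log(N+1))$, whereas the nonincreasing null sequences have no common rate. ∎

We next impose summability only on a set of exponents.

**Theorem 3.3** *Let $E\subset\mathbb N$, let $\beta>0$, and put $\Theta(E,\beta)=\{\theta\in c_0^+:\sum_{n\in E}\theta_n^\beta<\infty\}$. This set fails to be sufficient if and only if there are a length $\ell$ and a measure $\sigma\in\mathcal M$ such that*
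$$\psi_\sigma(1)>0,\qquad\psi_\sigma\le\ell,\qquad\sum_{n\in E}\ell(n)^\beta<\infty. \tag{3.6}$$
*In particular:*

(i) *If $E$ is the set of primes or of squares, it is sufficient for every $\beta$.*

(ii) *If $E$ is the set of even numbers or of Fibonacci numbers, it is sufficient for no $\beta$.*

(iii) *If $E=\{n_k\}$, where $n_1=1$ and $n_{k+1}=kn_k+1$, it is sufficient exactly when $\beta\le1$.*

*Proof* Suppose that (3.6) holds. We may replace $\ell$ by the length $\min\{\ell,4\}$. Given a positive null sequence $\{r_N\}$, choose $s_N\downarrow0$ with $s_N\le1$ and $s_N/r_N\to\infty$. The sequence $\theta_n=s_n\ell(n)$ lies in $\Theta(E,\beta)$, and the measure $s_N\sigma$ shows that $\kappa_N(\theta)\ge s_N\psi_\sigma(1)$. Thus (K) fails.

Conversely, suppose that (K) fails, and put
$$\rho_{j,N}=\sup\Big\{\kappa_N(\theta):\theta\in c_0^+,\ \sum_{n\in E}\theta_n^\beta\le j\Big\}\le4.$$
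If $\rho_{j,N}\to0$ for every $j$, then (K) holds with $r_N=1/N+\sum_j2^{-j}\rho_{j,N}$. So there are $j$ and $c>0$ such that, for every $N$, some $\sigma_N\in\mathcal M$ and some length $\ell_N\le4$ satisfy
$$\psi_{\sigma_N}(1)\ge c,\qquad\psi_{\sigma_N}\le\ell_N,\qquad\sum_{n\in E,\ n\le N}\ell_N(n)^\beta\le j.$$
Along a subsequence, the measures converge weak* and the lengths converge pointwise. The limits satisfy (3.6).

(i) For irrational $u$, the sequence $\{nu\}_{n\in E}$ is equidistributed modulo one, by the theorems of Vinogradov for primes and Weyl for squares [8]. If $z\ne1$ is a root of unity, then $z^n\ne1$ for a positive proportion of $n\in E$. Thus, for every $z\ne1$, the averages of $|1-z^n|^2$ over initial segments of $E$ have positive lower limit.

Condition (3.6) would give $\psi_\sigma(n)\to0$ along $E$. By Fatou's lemma, $\sigma$ would then be concentrated at $1$, contrary to $\psi_\sigma(1)>0$.

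(ii) If $|z|=1$, $z\ne1$ and $\sum_{n\in E}|1-z^n|^\beta<\infty$, then (3.6) holds with the point mass at $z$ and $\ell(m)=2|1-z^m|$. For the even numbers take $z=-1$. For the Fibonacci numbers $F_k$ take $z=\exp(2\pi i\varphi)$, where $\varphi$ is the golden ratio, and use $|F_k\varphi-F_{k+1}|=\varphi^{-k}$.

(iii) Since $1=n_{k+1}-kn_k$, every length satisfies $\ell(n_k)+\ell(n_{k+1})\ge\ell(1)/k$. This rules out (3.6) for $\beta\le1$.

For $k\ge3$, every closed interval of radius $2/n_{k+1}$ contains a closed interval of radius $2/n_{k+2}$ centered at a multiple of $1/n_{k+1}$. Start with center $1/n_3=1/5$ and radius $2/n_4=1/8$. The nested intervals give $u\in(0,1)$ with $\operatorname{dist}(n_ku,\mathbb Z)\le2/k$ for all $k\ge3$. For $\beta>1$, the argument of (ii) applies to $z=\exp(2\pi iu)$. ∎

**Remark 3.4** Compared with [4, Theorem 3.1], our Theorem 3.1 gives strong convergence without semi-compactness or a growth condition on $\zeta$, and replaces (1.2) by a necessary and sufficient condition. It concerns the existence of a convergent method: the subproblems in (3.1) are finite-dimensional but may be nonconvex, and we claim no efficiency bound. Conclusion (II) concerns deterministic algorithms and the quasi-asymptotically nonexpansive class used here.

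**Remark 3.5** Several ingredients adapt known ideas. Minimizing the norm over decreasing outer approximations comes from hybrid and shrinking projection methods [7, 9]. The averaging in Lemma 2.5 is a finite-window version of an argument of Aharoni, Maurey and Mityagin [10]. Lemma 2.7 is a resisting oracle in the sense of Nemirovski and Yudin [11], and the diagonal argument in (II) follows Kechris's game for $\sigma$-bounded sets [12]. The nested intervals in Theorem 3.3(iii) are classical; compare [13].

Earlier impossibility results of a related kind concern regularization without a noise level [14], computability of fixed points of nonexpansive mappings [15], and error certificates for contractions with unknown modulus [16].

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms 8, 221–239 (1994)
2. Censor, Y, Segal, A: The split common fixed point problem for directed operators. J. Convex Anal. 16, 587–600 (2009)
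3. Moudafi, A: A note on the split common fixed-point problem for quasi-nonexpansive operators. Nonlinear Anal. 74, 4083–4087 (2011)
4. Wang et al.: Split feasibility problems for total quasi-asymptotically nonexpansive mappings. Fixed Point Theory Appl. 2012, 151 (2012)
5. Mohammed, LB, Kılıçman, A: Strong convergence for the split common fixed-point problem for total quasi-asymptotically nonexpansive mappings in Hilbert space. Abstr. Appl. Anal. 2015, 412318 (2015)
6. Schu, J: Weak and strong convergence to fixed points of asymptotically nonexpansive mappings. Bull. Aust. Math. Soc. 43, 153–159 (1991)
7. Kim, TH, Xu, HK: Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups. Nonlinear Anal. 64, 1140–1152 (2006)
8. Iwaniec, H, Kowalski, E: Analytic Number Theory, Chap. 21. Am. Math. Soc., Providence (2004)
9. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. 341, 276–286 (2008)
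10. Aharoni, I, Maurey, B, Mityagin, BS: Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. Isr. J. Math. 52, 251–265 (1985)
11. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
12. Kechris, AS: On a notion of smallness for subsets of the Baire space. Trans. Am. Math. Soc. 229, 191–207 (1977)
13. Erdős, P, Taylor, SJ: On the set of points of convergence of a lacunary trigonometric series and the equidistribution properties of related sequences. Proc. Lond. Math. Soc. (3) 7, 598–615 (1957)
14. Bakushinskii, AB: Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. USSR Comput. Math. Math. Phys. 24(4), 181–182 (1984)
15. Neumann, E: Computational problems in metric fixed point theory and their Weihrauch degrees. Log. Methods Comput. Sci. 11(4) (2015). arXiv:1506.05127
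16. Shehu, Y: Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations. arXiv:2610.00295 (2026)
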